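# Optimal Timing for Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender learns about a product from those who try it. We ask who should choose the date of a recommendation when consumers can wait. As in Che and Hörner (2013), the recommender commits to a policy. She faces a continuum of consumers with common tastes and an unfavorable prior, each of whom receives at most one private message and observes nothing else.

If she chooses the dates, observes arrivals and obtains feedback without delay, incentives cost nothing. Calling consumers at random from a waitlist attains the first best under conclusive good news. It comes arbitrarily close whenever quality is bounded and her information depends only on the date and on cumulative purchases.

The remaining results concern conclusive good news. With private arrival dates and immediate feedback, a waitlist retains at least one fifth of first-best welfare. If consumers choose the dates instead, welfare vanishes with the rate of background learning. For that case we give a closed-form necessary and sufficient condition for full transparency to be optimal, settling a question that Che and Hörner left open.

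## 1 Introduction

Some recommendations are looked up, and others arrive unprompted. A reader decides when to consult a book's rating, whereas a subscriber on a waitlist is told when the platform thinks he should buy. For a new product the difference matters, because the platform's advice comes from earlier buyers and everyone would like someone else to go first.

Che and Hörner (2013, 2018) show how a benevolent designer can get a product tried. She occasionally recommends it without good news, hiding these recommendations among honest ones. Her credibility must be seeded by outside information, so learning starts slowly, and without a seed it never starts. Section 4 of their 2013 paper lets each consumer choose when to collect his single recommendation. Even in the unconstrained benchmark of that section, the date cannot depend on what the designer knows.

This paper keeps the single recommendation and asks what happens when the designer picks its date. The answer is that the incentive problem disappears.

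To see why, suppose many consumers are waiting and the designer calls one of them to test the product. If the test produces good news, she calls all the others. A consumer who is called does not know whether he is the tester or one of the beneficiaries. He therefore weighs the cost of a test against its benefit to the whole list, which is the comparison a planner makes. Consumers who have not yet arrived add nothing to the case for testing now, since the test can be run when they do.

Proposition 1 gives the efficient policy in closed form under conclusive good news and shows that consumers obey it. Testing starts when the list reaches a critical length, and needs no seed. Proposition 2 shows that efficiency, up to an arbitrarily small loss, does not depend on the signal structure. Both results assume that arrivals are observed and feedback is immediate. Proposition 3 bounds the loss when arrival dates are private.

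We then return to consumers who choose their own dates. Che and Hörner give a sufficient condition for full transparency to be suboptimal, and describe the exact condition as elusive. Proposition 4 provides it, allowing for secret randomization and any pattern of queues. Finally, Proposition 5 compares the regimes when background learning is scarce and purchases are sufficiently informative. The ability to wait then lowers optimal welfare by an unbounded factor if consumers control the date, and raises it by an unbounded factor if the designer does.

Work on incentivized exploration generally takes each agent's date as given (Kremer, Mansour and Perry, 2014; Cohen and Mansour, 2019; Mansour, Slivkins and Syrgkanis, 2020; Sellke and Slivkins, 2023; Koh and Li, 2026). The compounding of exploration used in Sections 4 and 5 is familiar from that literature. The closest antecedent of our efficiency results is the observation of Kremer, Mansour and Perry that incentive constraints weaken when agents do not know their place in line. Our consumers know both their arrival date and the current time, so the designer must create the uncertainty herself. In Proposition 2 she uses random start times, an idea related to the approximate timing of games in Jakobsen, Sørensen and Conitzer (2016), with Laplace noise as in Dwork et al. (2006).

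Frick and Ishii (2024) study forward-looking adopters who see all news, and Knoepfle and Salmi (2024) let a designer delay the disclosure of evidence to them. There, an agent can always wait for further information. Here, as in Che and Hörner, he gets no second message, and our results rely on this.

## 2 Model

We use the environment of Che and Hörner (2013, Section 4). A product has quality $\theta\in\{0,1\}$ and is good with probability $p_0>0$. Consumers are born at unit rate from time 0. Each can buy once, at any time after birth, for a payoff $\theta-c$, where $p_0<c<1$. Everyone discounts at a rate normalized to 1.

A designer commits to a policy, possibly randomized in secret, to maximize total discounted surplus. If the product is good, she privately receives conclusive news at rate $\lambda>0$ per unit mass of purchases, plus a background rate $\mu\ge0$ per unit of time. A bad product generates no news. (In Che and Hörner's notation, our $\lambda$ and $\mu$ are $\lambda/r$ and $\lambda\rho/r$.)

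We measure payoffs in units of $p_0(1-c)$. A consumer who buys at date $t$ with probability $P_1$ if the product is good, and $P_0$ if it is bad, obtains
$$e^{-t}(P_1-KP_0),\qquad K:=\frac{(1-p_0)c}{p_0(1-c)}>1.$$
If a mass $X$ buys by date $t$ in the absence of news, a good product is still undiscovered with probability
$$y=e^{-\mu t-\lambda X}.$$

Each consumer receives at most one private message. He knows the policy, his birth date and the time, and observes nothing else. We distinguish three regimes and one benchmark.

- **Short-lived consumers.** The message is delivered, and the decision taken, at birth. This is Che and Hörner's baseline.
- **Walk-ins.** Each consumer chooses when to check in for his message. His birth date is private. This is their model of endogenous entry.
- **Waitlist.** Each consumer is on a list from birth. The designer may *call* him, that is, recommend buying, at a time that depends on her information. He is free to buy at any time, called or not.
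- **First best.** A planner with the designer's information dictates who buys and when. The supremum of her welfare, $W^{FB}$, bounds welfare in all three regimes.

A waitlist policy is *obedient* if it is optimal for consumers to buy exactly when called.

**Lemma 1.** *A waitlist policy is obedient if expected quality, conditional on the consumer's birth date and the time of his call, is always at least $c$.*

*Proof.* After a call the consumer learns nothing more, so buying at once is optimal. Expected quality is at least $c$ given a call by date $t$, and at most $c$ unconditionally. It is therefore at most $c$ given no call by $t$. Buying uncalled thus yields at most zero, while waiting yields at least zero. ∎

## 3 Optimal Waitlist Policy

### 3.1 Good news

Suppose the designer calls everyone once she has good news, and otherwise calls a mass $x$ by date $t$. Expected undiscounted surplus up to $t$ is then
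$$\Sigma(t,x):=t-Kx-e^{-\mu t-\lambda x}(t-x),$$
and a no-news path $X_t$ yields welfare $\int_0^\infty e^{-t}\Sigma(t,X_t)\,dt$. Write $N=t-x$ for the length of the list. The marginal value of testing is
$$\Sigma_x=y(1+\lambda N)-K. \tag{1}$$

Now let testers be drawn uniformly from the list, so that each waiting consumer is drawn at rate $\dot X/N$. If the product is good and undiscovered, he is also called because of news, at rate $\mu+\lambda\dot X$. Up to a positive factor, his gain from obeying a call at date $t$ is
$$y\Big(\mu+\lambda\dot X+\frac{\dot X}{N}\Big)-K\frac{\dot X}{N}
=\mu y+\frac{\dot X}{N}\big[y(1+\lambda N)-K\big]. \tag{2}$$
The bracket is (1). So consumers of every age obey whenever the marginal test is worth running.

To describe the efficient path, define
$$\chi(N):=\frac{\ln\big((1+\lambda N)/K\big)-\mu N}{\lambda+\mu},
\qquad \bar N:=\frac1{\mu(1+\mu)}-\frac1\lambda,$$
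with $\bar N=\chi(\bar N)=\infty$ if $\mu=0$.

**Proposition 1.** *The following waitlist policy is obedient and attains the first best. Upon good news, call everyone who is waiting, and call later consumers at birth. Absent news:*

*(i) If $\bar N\le0$ or $\chi(\bar N)\le0$, call no one.*

*(ii) Otherwise, let $\underline N$ be the zero of $\chi$ in $(0,\bar N)$. Call no one until the list has length $\underline N$. As it grows from $\underline N$ to $\bar N$, draw consumers uniformly at random so that $X=\chi(N)$. Then stop testing.*

When $\mu=0$, no short-lived consumer can be persuaded to try the product. With a waitlist, testing begins at the critical mass
$$\underline N=\frac{K-1}{\lambda}=\frac{c-p_0}{\lambda p_0(1-c)},$$
and every good product is eventually discovered. What makes a call credible is the news that current tests are generating, so no stock of past news is needed.

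### 3.2 General learning technologies

Identity (2) uses conclusive news, but efficiency does not require it. Let $\theta$ have any distribution on $[0,1]$ with $E\theta\le c$. Let the $\sigma$-field $\mathcal F_{t,x}$ describe what the designer knows at date $t$ after a mass $x$ of purchases. We assume only that it increases in both arguments and is right-continuous in $x$. This covers good and bad news, inconclusive reviews, Brownian signals and arbitrary outside information. The substantive restriction is that feedback is immediate and does not depend on who bought or when.

A *plan* is a nondecreasing right-continuous process $0\le X_t\le t$ such that each $X_t$ is a stopping time of $(\mathcal F_{t,x})_{x\ge0}$. Its welfare is $E\int e^{-t}(\theta-c)\,dX_t$. As before, there is no bound on the speed at which waiting consumers can be called.

**Proposition 2.** *For every such environment and every $\varepsilon>0$, some obedient waitlist policy yields welfare at least $W^{FB}-\varepsilon$. The policy never calls a positive mass of consumers at the same instant.*

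The proof has three ingredients. First, any block of purchases with negative expected surplus can be postponed, because the consumers remain available and the same information can be gathered later. So a nearly efficient plan can be run in rounds, each of which at least breaks even given the past. Second, random draws share each round's surplus equally among those waiting. Third, a secret start time keeps the clock from telling a consumer whether he is early or late in the round.

### 3.3 Private arrival dates

We return to good news for the rest of the paper. Suppose that birth dates are private, and that each consumer can join the list once, at any time after birth. The efficient policy may then tempt him to join late. The designer can respond by announcing a closing date, treating alike everyone who joins by then, and ignoring the rest.

**Proposition 3.** *With private birth dates, for all $K>1$, $\lambda>0$ and $\mu\ge0$, there is an obedient waitlist policy under which joining at birth is optimal and welfare is at least $W^{FB}/5$.*

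We do not claim that the constant is sharp. Its significance is that it is independent of the parameters. Section 5 shows that no such constant exists for walk-ins.

## 4 Walk-ins

Assume $\mu>0$. Following Che and Hörner, consumers who check in at the same date are served one after another. Each knows his place in line and must be willing to take it.

Index consumers by their position $n$ in the overall order of service. Let $\tau(n)$ be the date of position $n$, and $V(n)$ its payoff discounted to time 0. Then $\tau$ is nondecreasing, $\tau(n)\ge n$, and welfare is $\int V(n)\,dn$. A consumer can take any later position, or never buy. Hence in every equilibrium
$$V\text{ is nonnegative and nonincreasing.} \tag{3}$$

**Lemma 2.** *With walk-ins or short-lived consumers, any payoff profile $V\ge0$ attained along a schedule $\tau$ is also attained along $\tau$ by a deterministic policy that always passes on good news. If $\alpha(n)$ is its probability of recommending without news, then almost everywhere*
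$$V=e^{-\tau}\big[1-y-\alpha(K-y)\big],\qquad y=e^{-\mu\tau-\lambda X},\qquad X'=\alpha. \tag{4}$$

Under full transparency, checking in at $t$ yields $e^{-t}(1-e^{-\mu t})$. Put $m:=\mu/(1+\mu)$. This payoff peaks at
$$t^*:=\frac{\ln(1+\mu)}{\mu},$$
where $y=1-m$ and the payoff is $V^*:=me^{-t^*}$. Those born before $t^*$ queue until then, and the others check in at birth. Welfare is
$$W^{FT}=V^*(t^*+2-m).$$

Suppose the designer takes one unit of payoff from a consumer at $t^*$ by making him test. By (4), this lowers $y$ by
$$\gamma:=\frac{\lambda}{K(1+\mu)-1}.$$
The next consumer in line is then better informed, and can be made to test more at the same payoff. Along a queue of length $t^*$ the effect compounds. Taking $\varepsilon$ from everyone in it lowers $y$ by about $\varepsilon(e^{\gamma t^*}-1)$, and each unit of this reduction is worth $1/(1+\mu)$ to later arrivals. The cost is $\varepsilon t^*$.

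This comparison concerns one small deviation, and the designer's problem is not concave. She could impose a long embargo, create several queues, or test heavily. None of these helps unless the small deviation does.

**Proposition 4.** *With walk-ins and $\mu>0$, full transparency is optimal if and only if*
$$e^{\gamma t^*}\le 1+(1+\mu)\,t^*. \tag{5}$$

In our notation, Proposition 6 of Che and Hörner (2013) says that transparency is suboptimal if $\gamma\ge1+\mu$. The exact cutoff in (5) is
$$\gamma^*=(1+\mu)\frac{\ln(1+x)}{x},\qquad x:=(1+\mu)t^*>1. \tag{6}$$
It is always below $\ln 2$ times theirs, and the ratio tends to zero as $\mu$ grows.

The improving policy has the shape they describe: an embargo, a queue served in sequence, a phase of tapering, and then transparency. We do not determine the optimal policy when (5) fails.

*Remark.* The proof of their Proposition 5 concludes that transparency is optimal, even without incentive constraints, when $\lambda/(K-1)<1+\mu$. For small $\mu$ and $\ln2<\lambda/(K-1)<1$, Proposition 4 shows otherwise. Their benchmark takes it that testers never wait. But a tester's expected payoff is negative, so postponing his test until the queue is served lowers its discounted cost.

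## 5 The Cold Start

We now compare the regimes when background learning is scarce. We also relax immediate feedback, on which Section 3 relies.

**Proposition 5.** *Fix $K$ and $\lambda$ with $\gamma_0:=\lambda/(K-1)>1$. As $\mu\to0$, optimal welfare is:*

*(i) of exact order $\mu\ln(1/\mu)$ with walk-ins;*

*(ii) of exact order $\mu^{1/\gamma_0}$ with short-lived consumers;*

*(iii) bounded away from zero with a waitlist, even if birth dates are private.*

*(iv) Suppose that birth dates are private and that news from purchases arrives with a fixed lag $\Delta>0$. For every $\varepsilon>0$ there is $C>0$ such that a waitlist yields at least $C\mu^\varepsilon$ for all small $\mu$.*

With walk-ins, the first consumer served can benefit only from background news, and by (3) nobody does better than he does. This holds however informative purchases are, so design improves on transparency by at most a logarithmic factor. With short-lived consumers, later arrivals may do better than earlier ones, but the flow of arrivals limits how fast credibility can compound. A waitlist removes that limit by storing consumers.

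## References

Che, Y.-K., and J. Hörner (2013), "Optimal Design for Social Learning," working paper.

Che, Y.-K., and J. Hörner (2018), "Recommender Systems as Mechanisms for Social Learning," *Quarterly Journal of Economics* 133, 871–925.

Cohen, L., and Y. Mansour (2019), "Optimal Algorithm for Bayesian Incentive-Compatible Exploration," *ACM Conference on Economics and Computation*.

Dwork, C., F. McSherry, K. Nissim and A. Smith (2006), "Calibrating Noise to Sensitivity in Private Data Analysis," *Theory of Cryptography Conference*.

Frick, M., and Y. Ishii (2024), "Innovation Adoption by Forward-Looking Social Learners," *Theoretical Economics* 19.

Jakobsen, S., T. Sørensen and V. Conitzer (2016), "Timeability of Extensive-Form Games," *Innovations in Theoretical Computer Science*.

Knoepfle, J., and J. Salmi (2024), "Dynamic Evidence Disclosure: Delay the Good to Accelerate the Bad," working paper.

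Koh, A., and R. Li (2026), "Balanced Social Learning," arXiv:2610.25814.

Kremer, I., Y. Mansour and M. Perry (2014), "Implementing the 'Wisdom of the Crowd'," *Journal of Political Economy* 122, 988–1012.

Mansour, Y., A. Slivkins and V. Syrgkanis (2020), "Bayesian Incentive-Compatible Bandit Exploration," *Operations Research* 68.

Sellke, M., and A. Slivkins (2023), "The Price of Incentivizing Exploration: A Characterization via Thompson Sampling and Sample Complexity," *Operations Research* 71.

## 6 Appendix

### Proof of Proposition 1

*The path is well defined.* We have $\chi(0)<0$, and $\chi$ increases for $N<1/\mu-1/\lambda$, hence on $[0,\bar N]$. In case (ii), the relation $t=N+X$ therefore defines a continuous nondecreasing path $X^*_t$. In case (i), $X^*=0$. While testing goes on,
$$y=e^{-\mu N-(\lambda+\mu)\chi(N)}=\frac K{1+\lambda N},$$
so $\Sigma_x=0$.

*Obedience.* A call at birth reveals good news. For a later call, the density of the consumer's undiscounted gain is (2), multiplied by the probability that he has not yet been drawn along the no-news path. Since $\dot X^*\Sigma_x=0$, expression (2) equals $\mu y\ge0$. Lemma 1 applies.

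*Optimality.* Take any policy of the planner, condition on her randomization, and let $X_t\le t$ be its no-news path. If the product is bad, or is good but undiscovered, a mass $X_t$ has bought by $t$. Otherwise at most $t$ has. Welfare is thus at most $\int e^{-t}\Sigma(t,X_t)\,dt$.

Let $\Lambda(t):=\int_t^\infty e^{-s}\Sigma_x(s,X_s^*)\,ds$. By (1), $\Sigma(t,\cdot)$ is concave on $[0,t]$. Concavity and Fubini's theorem give
$$\int_0^\infty e^{-t}\big[\Sigma(t,X_t)-\Sigma(t,X_t^*)\big]dt\le\int\Lambda\,dX-\int\Lambda\,dX^*.$$
It suffices to show that $\Lambda\le0$, with equality while testing goes on.

If $X^*$ is constant from $t$ onward, integration yields
$$e^t\Lambda(t)=y\Big[\frac{1+\lambda N}{1+\mu}+\frac{\lambda}{(1+\mu)^2}\Big]-K. \tag{7}$$
For fixed $X$, the right side increases in $N$ up to $\bar N$ and decreases afterward. At $N=\bar N$ it equals $y(1+\lambda\bar N)-K$.

In case (ii), it follows that $\Lambda=0$ when testing stops and $\Lambda\le0$ afterward. During testing $\Sigma_x=0$, so $\Lambda=0$. This also holds if $\mu=0$, when testing never stops. Before testing starts, $\chi(N)<0$, so $\Sigma_x<0$ and $\Lambda\le0$.

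In case (i) with $\bar N>0$, the maximum of (7) is $e^{-\mu\bar N}(1+\lambda\bar N)-K\le0$. If $\bar N\le0$, then $\lambda\le\mu(1+\mu)$, and the maximum, attained at $t=0$, is at most $1-K<0$. ∎

### Proof of Proposition 2

Fix a plan $X$ and $h>0$, and let $t_j=jh$. Let $\mathcal G_j$ be the stopped $\sigma$-field of $(\mathcal F_{t_j,x})_x$ at $X_{t_j}$. These $\sigma$-fields increase in $j$, because $X$ is nondecreasing and $\mathcal F_{t,x}$ increases in $t$. Put
$$M_j:=E\big[(\theta-c-h)X_{t_j}\mid\mathcal G_j\big].$$

*Step 1: postponement.* For $i\le j$, define the Snell envelope by $R^j_j=M_j$ and $R_i^j=\max\{M_i,E[R^j_{i+1}\mid\mathcal G_i]\}$. Let $\sigma_j$ be the first $i$ with $R_i^j=M_i$. By finite-horizon optimal stopping, $R^j$ stopped at $\sigma_j$ is a martingale, and $EM_{\sigma_j}\ge EM_j$.

Since $R^{j-1}_i\le R^j_i$, we have $\sigma_{j-1}\le\sigma_j$. Hence
$$E[M_{\sigma_j}\mid\mathcal G_{\sigma_{j-1}}]=R^j_{\sigma_{j-1}}\ge M_{\sigma_{j-1}}.$$
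Set $Z_j:=X_{t_{\sigma_j}}$ and $D_j:=Z_j-Z_{j-1}\ge0$, with $Z_0=0$. The last inequality says that
$$E\big[(\theta-c-h)D_j\mid\mathcal G_{\sigma_{j-1}}\big]\ge0. \tag{8}$$
Also $Z_j\le t_j$, and
$$\{Z_j\le x\}=\bigcup_{i\le j}\{\sigma_j=i,\ X_{t_i}\le x\}\in\mathcal F_{t_j,x}.$$
So after date $t_j$ the designer can recognize when cumulative purchases reach $Z_j$.

*Step 2: the policy.* Round $j\ge1$ takes place during $(t_j,t_{j+1})$. It involves the uncalled consumers born by $t_j$, whose mass is $N_j=t_j-Z_{j-1}\ge h$. Arrange them on a circle and cut it at an independent uniform point. Each then has a secret rank $x$, uniform on $[0,N_j]$.

Draw $U_j$ secretly and independently, with density
$$f_j(u)=\tfrac{\kappa_j}{2}e^{-\kappa_j|u|},\qquad e^{\kappa_jt_j}=1+h.$$
Fix an increasing smooth bijection $\phi_j:\mathbb R\to(t_j,t_{j+1})$. Call rank $x$ at time $\phi_j(U_j+x)$, and stop when cumulative purchases reach $Z_j$. Distinct ranks are called at distinct times.

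*Step 3: obedience.* Fix a consumer born by $t_j$, and condition on everything except the new random draws. He is still waiting at round $j$ with probability $\pi=\prod_i(1-D_i/N_i)$, where the product runs over the earlier rounds for which he was eligible. The density of a call at time $\phi_j(u)$ is
$$\frac{\pi}{N_j}\int_0^{D_j}f_j(u-x)\,dx.$$
For $0\le x\le t_j$ we have $|f_j(u-x)/f_j(u)-1|\le h$. Since $|\theta-c|\le1$,
$$E\Big[(\theta-c)\frac\pi{N_j}\int_0^{D_j}f_j(u-x)\,dx\Big]
\ge f_j(u)\,E\Big[\frac\pi{N_j}(\theta-c-h)D_j\Big]\ge0.$$
The last step uses (8) and the fact that $\pi/N_j$ is bounded and $\mathcal G_{\sigma_{j-1}}$-measurable. The proof of Lemma 1 uses only $E\theta\le c$, so the policy is obedient.

*Step 4: welfare.* During round $j$, $e^{-t}(\theta-c)\ge e^{-t_j}(\theta-c-h)$. Summing by parts, welfare is at least
$$\sum_{j\ge1}(e^{-t_j}-e^{-t_{j+1}})\,EM_{\sigma_j}
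\ge\sum_{j\ge1}(e^{-t_j}-e^{-t_{j+1}})\,E\big[(\theta-c-h)X_{t_j}\big].$$
The function $t\mapsto E[(\theta-c)X_t]$ is a difference of monotone functions and is bounded in absolute value by $t$. By dominated convergence, as $h\to0$ the right side tends to $\int e^{-t}E[(\theta-c)X_t]\,dt$, which is the welfare of $X$. Taking $X$ nearly optimal and $h$ small completes the proof. ∎

### Proof of Proposition 3

Let $\Sigma^0$ denote $\Sigma$ at $\mu=0$, and let $Q(t):=\max_{0\le x\le t}\Sigma^0(t,x)$. Since $0\le\Sigma-\Sigma^0\le t(1-e^{-\mu t})$,
$$W^{FB}\le W_1+\int_0^\infty e^{-t}Q(t)\,dt,\qquad W_1:=\int_0^\infty e^{-t}\,t(1-e^{-\mu t})\,dt. \tag{9}$$
Calling consumers only upon good news yields $W_1$. That policy is obedient, and joining at birth is optimal.

For a second policy, close the list at a date $T$ and make no calls before then. Joining at birth is again optimal. Let $\epsilon=1/20$, and let $\bar x$ maximize
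$$T-Kx-e^{-\mu(T+\epsilon)-\lambda x}(T-x)$$
on $[0,T]$. The maximum is at least $Q(T)$. During $[T,T+\epsilon]$, call the whole list as soon as good news is known, and otherwise draw a mass $\bar x$ uniformly at a constant rate. Make no calls afterward.

By concavity, $y(1+\lambda N)\ge K$ whenever testing takes place, where now $N=T-X$. The policy is obedient by (2). Every call has nonnegative expected surplus, so welfare is at least $W_2:=e^{-T-\epsilon}Q(T)$.

It remains to choose $T$. The function $Q$ vanishes up to $t_0=(K-1)/\lambda$. Afterward the maximizer satisfies $\lambda t=K/y-1-\ln y$, so
$$Q'=1-y,\qquad Q''=\frac{\lambda y^2}{K+y}.$$
Thus $Q''$ decreases, and $Q'(t)^2=2\int_{t_0}^tQ'Q''\ge2Q(t)Q''(t)$. This says that $\sqrt Q$ is concave on $[t_0,\infty)$.

Let $T$ maximize $e^{-t}Q(t)$, so that $Q'(T)=Q(T)$. Bounding $\sqrt Q$ by its tangent at $T$ gives
$$\int_0^\infty e^{-t}Q(t)\,dt\le e^{-T}Q(T)\int_{-2}^\infty e^{-u}\Big(1+\frac u2\Big)^2du=\frac{e^{2+\epsilon}}2W_2\le4W_2.$$
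By (9), $W^{FB}\le5\max\{W_1,W_2\}$. ∎

### Proof of Lemma 2

Given the designer's randomization, let $\alpha(n)$ be the probability that position $n$ buys without news. Let $X(n)=\int_0^n\alpha$, and write $\bar X=EX$, $\bar Y=Ee^{-\lambda X}$ and $b=e^{-\mu\tau}$. Withholding good news can only lower a position's payoff, so
$$e^\tau V\le1-b\bar Y-E\big[\alpha(K-be^{-\lambda X})\big]=1-b\bar Y-K\bar X'-b\bar Y'/\lambda. \tag{10}$$

Define $\hat X$ and $\hat Y=e^{-\lambda\hat X}$ by
$$\hat X'=\frac{(1-b\hat Y-e^\tau V)^+}{K-b\hat Y},\qquad \hat X(0)=0.$$
The right side is bounded, measurable in $n$ and Lipschitz in $\hat X\ge0$, so a solution exists. It satisfies
$$e^\tau V\ge1-b\hat Y-K\hat X'-b\hat Y'/\lambda.$$
Comparing with (10), and putting $D=\hat Y-\bar Y$, we obtain
$$K(\bar X-\hat X)'\le bD'/\lambda+bD.$$

Let $M(n)=\max_{[0,n]}(\bar X-\hat X)\ge0$. By Jensen's inequality, $D\le e^{-\lambda\hat X}-e^{-\lambda\bar X}\le\lambda M$. Since $b\in(0,1]$ is nonincreasing and $D(0)=0$, integration by parts gives $\int_0^nbD'\le\lambda M(n)$. Therefore
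$$KM(n)\le M(n)+\lambda\int_0^nM.$$
As $K>1$, Gronwall's inequality yields $M=0$, and so $\hat Y\le\bar Y$.

By (10), $e^\tau V\le1-b\bar Y\le1-b\hat Y$. The positive part in the definition of $\hat X$ is thus redundant, and $\hat\alpha=\hat X'\in[0,1]$ delivers $V$ exactly. ∎

### Proof of Proposition 4

**Necessity.** We first define a family of equilibria. Fix $T>0$ and $0<v<e^{-T}(1-e^{-\mu T})$. The *plateau policy* $(T,v)$ gives no information before $T$ and uses the schedule $\tau(n)=\max\{n,T\}$. It sets
$$\alpha=\frac{s}{K-y},\qquad s:=1-y-ve^{\tau},$$
until the first position $S$ at which $s=0$, and is transparent afterward. We have $s(0)>0$ and
$$s'=\frac{\lambda y}{K-y}\,s+\mathbf 1_{\{n>T\}}(\mu y-ve^n). \tag{11}$$
Hence $S>T$, and $S$ is finite because $s<1-ve^n$.

Every position up to $S$ yields $v>0$, so recommendations are obeyed. At $S$ we have $s'\le0$, that is, $\mu y\le1-y$. The transparent payoff $e^{-t}(1-y)$ therefore decreases from then on. It follows that checking in at $T$ is optimal for those born earlier, and checking in at birth is optimal for the rest.

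Now take $T=t^*$ and $v=e^{-t^*}(m-\varepsilon)$. Then $s(0)=\varepsilon$, and $y=1-m+\varepsilon-s$ in the queue. Since $y\le1-m$, we have $\lambda y/(K-y)\le\gamma$, with equality at $y=1-m$. By (11),
$$s(t^*)=\varepsilon e^{\gamma t^*}+O(\varepsilon^2).$$
For $n=t^*+u$, we have $\mu y\le m$, so $s'\le\gamma s+\varepsilon-(m-\varepsilon)u$. Integrating shows that $S=t^*+O(\sqrt\varepsilon)$.

Relative to transparency, each position up to $S$ loses at most $\varepsilon e^{-t^*}$. Each position $n>S$ gains at least $e^{-n-\mu(n-t^*)}(s(t^*)-\varepsilon)$. The net gain is at least
$$\varepsilon e^{-t^*}\Big[\frac{e^{\gamma t^*}-1}{1+\mu}-t^*\Big]+o(\varepsilon),$$
which is positive for small $\varepsilon$ when (5) fails.

**Sufficiency.** Write $g:=\gamma^*$ and suppose $\gamma\le g$. By (6),
$$A:=e^{gt^*}=1+(1+\mu)t^*>2,\qquad a:=1+\mu-g>0.3\,(1+\mu).$$
Take any outcome satisfying (3). By Lemma 2 we may assume (4). Let $Y=e^{-\lambda X}$.

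We bound the speed of learning by a linear inequality, and use it to bound the welfare remaining after each position. We then show that lowering the current payoff never raises this bound.

For $v>0$, define
$$T:=\ln(m/v),\qquad H:=\ln(1/v),\qquad B(n,v):=\max_{t\ge n}e^{\mu t}(1-ve^t).$$
The maximum is attained at $n\vee T:=\max\{n,T\}$, and
$$B_n=-(1+\mu)e^{\mu n}(ve^n-m)^+,\qquad B_v=-e^{(1+\mu)(n\vee T)}.$$

*Step 1: a linear bound.* We claim that for almost every $n$ and every $0<v\le V(n)$,
$$0\le-Y'(n)\le g\,\big[B(n,v)-Y(n)\big]. \tag{12}$$
Hold $\alpha=\alpha(n)$ and $Y=Y(n)$ fixed, put $y_t=Ye^{-\mu t}$, and consider
$$q(t)=e^{-t}\big[1-y_t-\alpha(K-y_t)\big].$$
Then $q(\tau(n))=V(n)$ and
$$e^tq'(t)=(1+\mu)(1-\alpha)y_t-(1-\alpha K).$$
This is at least $\alpha(K-1)\ge0$ as long as $y_t\ge1-m$.

Let $t\ge\tau(n)$ be the first date with $y_t\le1-m$. Then $q(t)\ge v$, which rearranges to
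$$\alpha Y\Big(\frac K{y_t}-1\Big)\le e^{\mu t}(1-ve^t)-Y\le B(n,v)-Y.$$
Since $K/y_t-1\ge\lambda/\gamma\ge\lambda/g$ and $-Y'=\lambda\alpha Y$, this proves (12).

*Step 2: a bound on remaining welfare.* Call $(n,Y,v)$ *admissible* if $n\ge0$, $v>0$ and $0<Y\le\min\{1,B(n,v)\}$. This implies $n<H$, and it is preserved when $v$ is lowered. For such a triple, define $S\ge n\vee T$ by
$$(1+\mu)\int_n^Se^{(\mu-g)t}(ve^t-m)^+dt=e^{-gn}\big[B(n,v)-Y\big]. \tag{13}$$
The solution exists and is unique, because the left side increases strictly from 0 to $\infty$ on that range. Set
$$\hat S:=\min\{S,H\},\qquad J(n,Y,v):=v(\hat S-n)+me^{-\hat S}+(1-m)v\ge0.$$
Note that $vS+me^{-S}$ increases in $S$ for $S\ge T$.

Suppose $V\ge v$ on $[n,n']$. By (12) and continuity, $(t,Y(t),v)$ is admissible throughout this interval, and
$$\frac d{dt}\Big(e^{-gt}\big[B(t,v)-Y(t)\big]\Big)\le e^{-gt}B_n(t,v).$$
The right side is minus the integrand on the left of (13), including its factor $1+\mu$. Integrating from $n$ to $n'$ shows that $S$ is no larger at $n'$ than at $n$. Hence
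$$v(n'-n)\le J(n,Y(n),v)-J(n',Y(n'),v). \tag{14}$$

*Step 3: $J$ is nondecreasing in $v$ on the admissible range.* By continuity it suffices to consider $Y<B(n,v)$. There $S>n\vee T$, so $S$ is continuously differentiable in $v$ and $J$ is locally Lipschitz.

Where $S\ge H$, we have $J=v(H-n+1)$, an expression whose derivative is $H-n>0$.

Where $S<H$, put $d=(T-n)^+$ and $L=S-(n\vee T)$, so that $S-n=d+L$. Differentiating (13) gives
$$(v-me^{-S})S_v=-\frac{1-e^{-aL}}a-(1-m)e^{gd-aL}.$$
Since $J_v=d+L+1-m+(v-me^{-S})S_v$ and $(1-e^{-aL})/a\le L$,
$$J_v\ge(1-m)\big[1+(1+\mu)d-e^{gd-aL}\big].$$
We must show that
$$e^{gd-aL}\le1+(1+\mu)d. \tag{15}$$
For $d\le t^*$ this follows from convexity, because $e^{gd}$ and $1+(1+\mu)d$ agree at $d=0$ and $d=t^*$.

Let $d=t^*+\delta$ with $\delta>0$. Now $n<T$, and (13) reads
$$\mu\int_0^Le^{au}(1-e^{-u})\,du=e^{gd}\big(1-m-Ye^{-\mu T}\big).$$
Since $Y\le1$ and $T\ge d$, we have $Ye^{-\mu T}\le(1-m)e^{-\mu\delta}$. Since $L<H-T=\ln(1/m)$, we have $1-e^{-u}\le1-m$ in the integral. Therefore
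$$\frac{e^{aL}-1}{a}\ge e^{gd}\,\frac{1-e^{-\mu\delta}}{\mu}.$$

Put $w=(1+\mu)\delta$. Using $g<1+\mu$, $a>0.3(1+\mu)$ and $(1-e^{-\mu\delta})/\mu\ge(1-e^{-w})/(1+\mu)$, we obtain
$$e^{aL-gd}\ge\frac{e^{-w}}A+0.3\,(1-e^{-w}).$$
Finally,
$$(A+w)\Big[\frac{e^{-w}}A+0.3(1-e^{-w})\Big]-1
=(1-e^{-w})\Big[\frac{w}{A(e^w-1)}+0.3(A+w)-1\Big].$$
As $w/(e^w-1)\ge1-w/2$, the last bracket is at least
$$\Big(\frac1A+0.3A-1\Big)+w\Big(0.3-\frac1{2A}\Big).$$
Both terms are positive, because $1/A+0.3A\ge2\sqrt{0.3}>1$ and $A>2$. So $e^{gd-aL}\le A+w=1+(1+\mu)d$, which is (15).

*Step 4: conclusion.* Take $0=n_0<\dots<n_I$ with $v_i:=V(n_i)>0$. By (3), the $v_i$ are nonincreasing and $V\ge v_i$ on $[n_{i-1},n_i]$. Summing (14) and applying Step 3 at each junction,
$$\sum_{i=1}^Iv_i(n_i-n_{i-1})\le J(0,1,v_1).$$
The triple $(0,1,v)$ is admissible exactly when $0<v\le V^*$. At $v=V^*$ we have $S=T=t^*$. Hence
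$$J(0,1,v_1)\le J(0,1,V^*)=V^*(t^*+2-m)=W^{FT}.$$
The supremum of the sums over all such partitions is $\int V$, so $\int V\le W^{FT}$. ∎

### Proof of Proposition 5

Write $z=-\ln y$.

*(i)* By (4) and $X(n)\le n$, we have $V(n)\le V^*+\lambda n$ almost everywhere. Letting $n\to0$ and using (3) gives $V\le V^*$. Also $V(n)\le e^{-n}$. Welfare is thus at most $V^*(1+\ln(1/V^*))$, and $V^*\sim\mu/e$.

For the lower bound, since $\gamma_0>1$ we can fix $z_0>0$ and $0<\nu<1/e$ such that
$$\lambda\,\frac{1-e^{-z}-e\nu z}{K-e^{-z}}>z\qquad\text{for }0<z\le z_0.$$
For small $\mu$, use the plateau policy $(1,\nu\mu)$. Let $w(n)=\mu e^{n-1}$, so that $z(1)\ge w(1)$ and $s=1-e^{-z}-e\nu w$ for $n\ge1$.

As long as $w\le z_0$, the displayed inequality shows that $s>0$ when $z\ge w$, and that $z'>w'$ when $z=w$. So the plateau lasts at least until $w=z_0$, and welfare is at least $\nu\mu\ln(z_0/\mu)$.

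*(ii)* Here $\tau(n)=n$, and obedience amounts to $\alpha\le(1-y)/(K-y)$. This gives $z'\le\mu+\gamma_0z$, so $z\le\mu e^{\gamma_0t}$. Welfare is at most
$$\int_0^\infty e^{-t}\min\{1,\mu e^{\gamma_0t}\}\,dt\le\frac{\gamma_0}{\gamma_0-1}\,\mu^{1/\gamma_0}.$$

Conversely, set $\alpha$ at its bound until $z=1$, and to zero afterward. Since $1-e^{-z}\ge z/(1+z)$, in the first phase
$$z'\ge\mu+\frac{\lambda z}{K-1+Kz}.$$
So $z$ reaches $\mu$ by time 1, and reaches 1 by time $t_1=1+K/\lambda+\gamma_0^{-1}\ln(1/\mu)$. Welfare is at least $(1-e^{-1})e^{-t_1}$.

*(iii)* The second policy in the proof of Proposition 3 yields at least $W_2>0$, which does not depend on $\mu$.

*(iv)* Choose $T$ with $G:=\lambda T/(2K)\ge\max\{2,e^{\Delta/\varepsilon}\}$, and let $0<\mu\le1/T$. Close the list at $T$ and treat its members symmetrically, so that joining at birth is optimal. Make calls only at the dates $t_j=T+j\Delta$. Define $X_{-1}=0$ and
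$$z_j=\mu t_j+\lambda X_{j-1},\qquad y_j=e^{-z_j},\qquad X_j=T\,\frac{1-y_j}{K-y_j}\le\frac TK.$$
By induction, $z_j$ and $X_j$ increase. Let $k\ge1$ be the first index with $z_k>1$.

At each $t_j$ with $j\le k$, call all remaining members if good news has arrived. Otherwise, if $j<k$, call a random mass $X_j-X_{j-1}$. Given the lag, $y_j$ is the probability that a good product is undiscovered at $t_j$.

For $j<k$, cumulative expected surplus through round $j$ is $(1-y_j)T-(K-y_j)X_j=0$. Each of these rounds therefore breaks even and, by symmetry, is obedient. A call in round $k$ reveals good news. Welfare is
$$e^{-t_k}(y_{k-1}-y_k)(T-X_{k-1}).$$

While $z_j\le1$, we have $1-y_j\ge z_j/2$, and so $z_{j+1}\ge\lambda X_j\ge Gz_j$. This has two consequences. First, $z_k-z_{k-1}\ge z_k/2>1/2$, so $y_{k-1}-y_k\ge e^{-1}(1-e^{-1/2})$. Second, $G^{k-1}\mu T\le1$, so
$$e^{-t_k}\ge e^{-T-\Delta}G^{-(k-1)\varepsilon}\ge e^{-T-\Delta}(\mu T)^\varepsilon.$$
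Since $T-X_{k-1}\ge T(1-1/K)$, welfare is at least $C\mu^\varepsilon$, with $C>0$ independent of $\mu$. ∎
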